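# Wasserstein Contraction of the Random Scan Gibbs Sampler for Quadratic Interactions, with Applications to Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a condition under which the random scan Gibbs sampler, for a distribution with quadratic interaction, contracts the quadratic Wasserstein metric at every iteration. The interaction enters only through an upper bound on its eigenvalues, so neither monotonicity nor diagonal dominance is needed. The condition holds for every nondegenerate Gaussian density multiplied by log-concave functions of single coordinates. It also holds for every Gaussian density on the unit cube, even one with a singular precision matrix. We apply it to the Bayesian restoration of a grey-scale image of $N$ pixels. The $O(N\log N)$ convergence bound of Gibbs (2004) is extended to arbitrary linear blur and arbitrary Gaussian priors, in both the Wasserstein metric and total variation distance, with a constant depending only on the largest diagonal entry of the posterior precision matrix. If that matrix has bounded absolute row sums and the linear coefficients of the log posterior are $o(\log N)$, the sampler has a total variation cutoff from every initial state.

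*Key words and phrases.* Bayesian image restoration; Coupling; Cutoff; Gibbs sampler; Truncated normal distribution; Wasserstein metric.

## 1. Introduction

Anyone who runs a Gibbs sampler must decide when to stop. Gibbs (2004) showed that this can be settled in advance if two coupled realizations of the chain move closer, on average, at each iteration. Her main application was an image with $N$ pixels in $[0,1]$, a pairwise difference prior with parameter $\gamma$, and independent normal noise of variance $\sigma^2$. She proved that a weighted $\ell^1$ distance contracts by the factor $1-\lambda_0/N$, where $\lambda_0=1/(1+n_{\max}\gamma^2\sigma^2)$ and $n_{\max}$ is the largest number of neighbors of a pixel. Jovanovski (2014) deduced a bound in total variation distance.

Her proof uses the monotonicity of the chain and the diagonal dominance of the posterior precision matrix. Both are typically lost when the image is blurred, or when the prior penalizes second differences. Wang and Wu (2014) prove Wasserstein contraction without monotonicity, but under Dobrushin's condition. That condition sums the absolute influences of the other pixels, and it already fails for a $3\times3$ blur at moderate noise levels (Section 3.3).

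In this paper we remove both requirements. We keep the same coupling and measure distance in a Euclidean norm built from the interaction matrix. Consider a density proportional to $\exp(-\frac12x^{\mathsf T}Qx+b^{\mathsf T}x)$ on $[0,1]^N$, where $Q\neq0$ is any positive semidefinite matrix. Let $D$ be the diagonal part of $Q$ and $q$ its largest entry. Take $\lambda_0\in[0,1)$ with $Q\succeq\lambda_0D$; the value $0$ is always allowed. Put

$$
\lambda=\lambda_0+(1-\lambda_0)e^{-q/8},\qquad \kappa=\frac{2\lambda}{1+\lambda}. \tag{1.1}
$$

We prove three results for the random scan sampler.

1. The mean squared distance between coupled chains contracts by the factor $1-\kappa/N$ at every iteration (Theorem 3.1).
2. From any initial state, the total variation convergence time is at most $\kappa^{-1}N\ln N+O(N)$ when $\|Q\|_{\rm op}$ is bounded and $\kappa$ is bounded away from $0$ and $1$. For every $Q$ it is $O(N\log N)$, with a constant depending only on $q$ (Theorem 4.1).
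3. If $Q$ has bounded absolute row sums, total variation distance falls from near $1$ to near $0$ within $O(N(1+\max_i|b_i|))$ iterations. This is a cutoff when $\max_i|b_i|=o(\log N)$ (Theorem 5.1).

The first result is a case of Theorem 2.1, which also covers unbounded state spaces and non-Gaussian single-site factors.

For unconstrained Gaussian targets the sampler is linear and its rate is classical (Amit 1991, Roberts and Sahu 1997). The closest result beyond that case is due to Ascolani, Lavenant and Zanella (2024); see also Power (2026). They prove contraction of relative entropy for strongly log-concave targets whose interaction is smooth but need not be quadratic. For our targets their factor is $1-\lambda_0/N$. From an initial distribution with relative entropy of order $N$, this gives the total variation bound $\lambda_0^{-1}N\ln N+O(N)$. Our coefficient $(1+\lambda)/(2\lambda)$ is strictly smaller, and it stays finite when $\lambda_0=0$. In addition, our bounds hold from every point and compare two coupled chains, and this comparison is what leads to cutoff. For binary spins, the related spectral condition of Eldan, Koehler and Zeitouni (2022) restricts both ends of the spectrum.

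Cutoff for single-site dynamics has been proved under strong spatial mixing on lattices (Lubetzky and Sly 2013), at sufficiently high temperature (Pedrotti and Salez 2025, 2026), and for certain monotone interface models (Caputo, Labbé and Lacoin 2020, Ganguly and Gheissari 2021). Our result needs no lattice structure, no monotonicity and no smallness of the interaction.

Several ideas are borrowed. In randomized coordinate descent, Nesterov (2012) and Lu and Xiao (2015) add the squared distance from the minimizer to the objective gap, and obtain the same rate $2\lambda/(1+\lambda)$. Our norm is the quadratic case of their Lyapunov function, applied instead to the difference of two sampling chains. That confinement to an interval acts like extra precision is familiar for random surfaces (Bricmont, El Mellouki and Fröhlich 1986). The integration by parts in Section 4 follows the method of Bismut (1984). The last step of Section 5, from a variance bound to cutoff, is the argument of Pedrotti and Salez (2026).

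Section 2 contains the general contraction theorem, and Section 3 applies it to blurred images. Total variation distance is treated in Section 4 and cutoff in Section 5. Throughout, $N\ge2$, the interaction is quadratic, and the site to be updated is chosen uniformly at random.

## 2. Contraction in the Wasserstein Metric

Given a norm $\|\cdot\|$ on $\mathbf R^N$, the quadratic Wasserstein metric is

$$
W_2(\mu,\nu)=\inf\left(\mathbf E\|X-X'\|^2\right)^{1/2},
$$

where $X$ has law $\mu$ and $X'$ has law $\nu$. It is at least as large as the first-order metric $\inf\mathbf E\|X-X'\|$. We write $|\cdot|$ for the Euclidean norm, and $A\preceq B$ when $B-A$ is positive semidefinite.

Consider a probability distribution

$$
\pi(dx)\propto\exp\left(\tfrac12x^{\mathsf T}Jx\right)\prod_{i=1}^N\mu_i(dx_i),
$$

where $J$ is symmetric with zero diagonal and each $\mu_i$ is a measure on $\mathbf R$ with everywhere finite Laplace transform. Let $\nu_i^h$ be the probability measure proportional to $e^{hz}\mu_i(dz)$, and let $\Phi_i(h,\cdot)$ be its quantile function. The full conditional distribution of $x_i$ is $\nu_i^h$ with $h=(Jx)_i$.

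Let $I_1,I_2,\dots$ be uniform on $\{1,\dots,N\}$ and $\xi_1,\xi_2,\dots$ uniform on $(0,1)$, all independent. At iteration $t$ the Gibbs sampler changes only coordinate $I_t$, setting

$$
X_t(I_t)=\Phi_{I_t}\big((JX_{t-1})_{I_t},\,\xi_t\big). \tag{2.1}
$$

We write $P$ for its transition kernel. Two realizations are *coupled* if they use the same $I_t$ and $\xi_t$. We assume that there are constants $\rho_i>0$ such that

$$
0\le\Phi_i(h',u)-\Phi_i(h,u)\le\rho_i(h'-h)\qquad\text{for all }h<h',\ u\in(0,1). \tag{2.2}
$$

The left inequality always holds, because $d\nu_i^{h'}/d\nu_i^h$ is increasing.

**Theorem 2.1.** *Assume (2.2), let $R=\operatorname{diag}(1/\rho_i)$, and suppose that $J\preceq(1-\lambda)R$ for some $\lambda\in(0,1)$. Define*

$$
\|\delta\|^2=\delta^{\mathsf T}(2R-J)\delta,\qquad\kappa=\frac{2\lambda}{1+\lambda}.
$$

*Then any two coupled realizations satisfy*

$$
\mathbf E\left[\|X_{t+1}-X'_{t+1}\|^2\,\middle|\,X_t,X'_t\right]\le\left(1-\frac\kappa N\right)\|X_t-X'_t\|^2. \tag{2.3}
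$$

*Consequently, for all $x$ and $T$,*

$$
W_2(P^T(x,\cdot),\pi)^2\le\left(1-\frac\kappa N\right)^T\int\|x-x'\|^2\,\pi(dx').
$$

Since $2R-J\succeq R$, this does define a norm. By Jensen's inequality, the contraction hypothesis of Gibbs (2004, Theorem 2.1) holds for it with $c=(1-\kappa/N)^{1/2}$. No lower bound is placed on the eigenvalues of $J$.

The proof rests on the following lemma.

**Lemma 2.1.** *Let $\delta'$ be obtained from $\delta$ by replacing its $i$th coordinate by $u$, and let $h=(J\delta)_i$. Then*

$$
\|\delta'\|^2-\|\delta\|^2=2u\left(\frac u{\rho_i}-h\right)-2\delta_i\big((R-J)\delta\big)_i. \tag{2.4}
$$

*The first term on the right is nonpositive if $u=\tau h$ with $0\le\tau\le\rho_i$. Moreover,*

$$
2\delta^{\mathsf T}(R-J)\delta\ge\kappa\|\delta\|^2. \tag{2.5}
$$

**Proof of lemma:** Since $J_{ii}=0$, the number $h$ does not involve $\delta_i$. The terms of $\|\delta\|^2$ that involve $\delta_i$ add up to

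$$
2\delta_i(\delta_i/\rho_i-h)=2\delta_i((R-J)\delta)_i.
$$

The corresponding terms of $\|\delta'\|^2$ add up to $2u(u/\rho_i-h)$, which proves (2.4). For $u=\tau h$ this quantity is $2\tau h^2(\tau/\rho_i-1)\le0$. Finally,

$$
2(R-J)-\kappa(2R-J)=\frac2{1+\lambda}\big((1-\lambda)R-J\big)\succeq0.\qquad\square
$$

**Proof of theorem:** Let $\delta=X_t-X'_t$. If site $i$ is updated, then by (2.1) and (2.2) the new difference at $i$ is $\tau(J\delta)_i$ for some $\tau\in[0,\rho_i]$. By (2.4), the squared norm changes by at most $-2\delta_i((R-J)\delta)_i$. The average of this over $i$ is $-\frac2N\delta^{\mathsf T}(R-J)\delta$, and (2.5) gives (2.3). For the last statement, take $X'_0$ with law $\pi$ and iterate. $\square$

The next result covers truncated multivariate normal distributions with arbitrary bounds on the coordinates. It also covers linear models with Laplace priors or positivity constraints when the quadratic part is nondegenerate.

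**Corollary 2.1.** *Let $\pi$ have density proportional to $\exp\{-\frac12x^{\mathsf T}Qx-\sum_i\varphi_i(x_i)\}$, where $Q$ is positive definite with diagonal part $D$ and each $\varphi_i:\mathbf R\to(-\infty,\infty]$ is convex. If $Q\succeq\lambda D$ with $\lambda\in(0,1)$, then the conclusions of Theorem 2.1 hold with $\|\delta\|^2=\delta^{\mathsf T}(D+Q)\delta$.*

**Proof:** Take $J=D-Q$ and $\mu_i(dz)=\exp\{-Q_{ii}z^2/2-\varphi_i(z)\}dz$. It suffices to verify (2.2) with $\rho_i=1/Q_{ii}$, for then $R=D$.

Put $c=(h'-h)/Q_{ii}$. If $Z'$ has law $\nu_i^{h'}$, then $Z'-c$ has density proportional to $\exp\{hz-Q_{ii}z^2/2-\varphi_i(z+c)\}$. For $z<w$, convexity gives

$$
\varphi_i(z+c)+\varphi_i(w)\le\varphi_i(z)+\varphi_i(w+c).
$$

Thus the law of $Z'-c$ lies below $\nu_i^h$ in the likelihood ratio order, and hence in the stochastic order. That is, $\Phi_i(h',u)-c\le\Phi_i(h,u)$. $\square$

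The rate in Corollary 2.1 is within a factor $1+\lambda$ of the best possible. To see this, take $\varphi_i=0$, let $\lambda$ be the smallest eigenvalue of $D^{-1}Q$, and let $x-x'$ be a corresponding eigenvector. The means of $P(x,\cdot)$ and $P(x',\cdot)$ then differ by $(1-\lambda/N)(x-x')$. So no choice of norm or coupling gives a factor below $(1-\lambda/N)^2\ge1-2\lambda/N$ in (2.3).

## 3. Restoring a Blurred Grey-Scale Image

### 3.1. The Model and Algorithm

The true image is a point $x\in[0,1]^N$. We observe $y=Hx+\text{noise}$, where $H$ is a known matrix and the noise has independent $N(0,\sigma^2)$ coordinates. The matrix $H$ may describe blur, missing pixels or tomographic projections, and need not have full rank. The prior density is proportional to $\exp(-\frac12x^{\mathsf T}\Gamma x)$ on $[0,1]^N$, with $\Gamma\succeq0$. The posterior density is

$$
\pi(x)\propto\exp\left(-\tfrac12x^{\mathsf T}Qx+b^{\mathsf T}x\right),\qquad x\in[0,1]^N, \tag{3.1}
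$$

with $Q=\sigma^{-2}H^{\mathsf T}H+\Gamma$ and $b=\sigma^{-2}H^{\mathsf T}y$. Each full conditional is a normal distribution restricted to $[0,1]$ (or an exponentially tilted uniform distribution if $Q_{ii}=0$), and we sample it by (2.1). The model of Gibbs (2004) is the case in which $H$ is the identity and $x^{\mathsf T}\Gamma x=\gamma^2\sum_{\langle i,j\rangle}(x_i-x_j)^2$.

For the rest of the paper, $Q$ is any nonzero positive semidefinite matrix and $b$ is any vector. We set

$$
q_i=Q_{ii},\qquad q=\max_iq_i,\qquad D=\operatorname{diag}(q_i),\qquad \Lambda=\|Q\|_{\rm op}+8\le Nq+8.
$$

We fix $\lambda_0\in[0,1)$ with $Q\succeq\lambda_0D$ and define $\lambda,\kappa\in(0,1)$ by (1.1). Note that $\kappa\ge\lambda\ge e^{-q/8}$. Finally, let

$$
\rho(s)=\frac{1-e^{-s/8}}s\quad(s>0),\qquad\rho(0)=\frac18,
$$

and put $\rho_i=\rho(q_i)$, $R=\operatorname{diag}(1/\rho_i)$, $J=D-Q$ and $\|\delta\|^2=\delta^{\mathsf T}(2R-J)\delta$.

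### 3.2. The Convergence Result

**Theorem 3.1.** *Consider the random scan Gibbs sampler for (3.1).*

*(a) The contraction (2.3) holds. For every initial state, the quadratic Wasserstein distance to $\pi$, measured in the Euclidean norm, is at most $\epsilon$ whenever*

$$
T\ge\frac N\kappa\ln\frac{\Lambda N}{4\epsilon^2}.
$$

*(b) In the model of Gibbs (2004), let pixel $i$ have $n_i$ neighbors, and take $\lambda_0=1/(1+n_{\max}\gamma^2\sigma^2)$. Then the distance $d(x,x')=\sum_in_i|x_i-x'_i|$ used there contracts in expectation by the factor $1-\lambda/N$, which is strictly smaller than $1-\lambda_0/N$.*

In particular, $O(N\log N)$ iterations suffice when $q$ is bounded, however dense or badly conditioned $Q$ is, and whatever the data are.

We first need a sharp form of (2.2) for densities on an interval. The function $\tau$ below is the kernel of Stein (1986).

**Lemma 3.2.** *Let $\mu(dz)=e^{-\varphi(z)}dz$ on $[0,1]$, where $\varphi$ is twice continuously differentiable and $\varphi''\ge s\ge0$. Fix $h$, let $Z$ have law $\nu^h$, with density $\psi$ and mean $\bar z$, and put*

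$$
\tau(z)=\frac1{\psi(z)}\int_z^1(v-\bar z)\psi(v)\,dv.
$$

*Then $\partial_h\Phi(h,u)=\tau(\Phi(h,u))$ and $0\le\tau\le\rho(s)$. For every continuously differentiable $G$,*

$$
\mathbf E[\tau(Z)G'(Z)]=\mathbf E[(Z-\bar z)G(Z)]. \tag{3.2}
$$

*In particular, $\operatorname{Var}Z\le\rho(s)$.*

**Proof of Lemma 3.2:** The derivative in $h$ of the distribution function at $z$ is $\int_0^z(v-\bar z)\psi(v)dv=-\tau(z)\psi(z)$. Implicit differentiation gives the formula for $\partial_h\Phi$. The function $\tau$ vanishes at $0$ and $1$, is positive in between, and satisfies $(\tau\psi)'=(\bar z-z)\psi$. Integration by parts gives (3.2). The same equation can be written as

$$
\tau'(z)=\bar z-z+(\varphi'(z)-h)\,\tau(z). \tag{3.3}
$$

Let $\tau_*=\max\tau$. For $0<\ell<\tau_*$, let $z_-(\ell)<z_+(\ell)$ be the smallest and largest solutions of $\tau(z)=\ell$, and let $w=z_+-z_-$. The function $z_-$ is increasing and $z_+$ is decreasing, so both are differentiable at almost every $\ell$. At such a point $\tau'(z_\pm)z_\pm'=1$, and therefore $\tau'(z_-)>0>\tau'(z_+)$. By (3.3),

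$$
0<\tau'(z_-)-\tau'(z_+)=w-\ell\big(\varphi'(z_+)-\varphi'(z_-)\big)\le(1-s\ell)w.
$$

Hence $1-s\ell>0$, and

$$
-w'=\frac1{\tau'(z_-)}+\frac1{|\tau'(z_+)|}\ge\frac4{\tau'(z_-)-\tau'(z_+)}\ge\frac4{(1-s\ell)w}.
$$

Since $w^2$ is decreasing with values in $[0,1]$,

$$
1\ge\int_0^{\tau_*}-(w^2)'\,d\ell\ge\int_0^{\tau_*}\frac{8\,d\ell}{1-s\ell}.
$$

This is equivalent to $\tau_*\le\rho(s)$. Taking $G(z)=z$ in (3.2) bounds the variance. $\square$

**Proof of Theorem 3.1:** Apply Lemma 3.2 with $\varphi(z)=q_iz^2/2-b_iz$. It gives (2.2) with $\rho_i=\rho(q_i)$. Write $R=D+M$. The diagonal entries of $M$ satisfy $M_{ii}=e^{-q_i/8}/\rho_i$, so $M\succeq e^{-q/8}R$. Thus

$$
R-J=Q+M\succeq\lambda_0D+M=\lambda_0R+(1-\lambda_0)M\succeq\lambda R,
$$

and Theorem 2.1 applies.

The inequalities $1-e^{-v}\le v\le e^v-1$ give $8\le1/\rho_i\le q_i+8\le\Lambda$. Since $R\preceq 2R-J=Q+D+2M$, we obtain

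$$
8|\delta|^2\le\|\delta\|^2\le2\Lambda|\delta|^2. \tag{3.4}
$$

Therefore $\mathbf E|X_T-X'_T|^2\le\frac14\Lambda Ne^{-\kappa T/N}$ for all initial states. Starting $X'$ from $\pi$ proves (a).

In (b) we have $q_i=\sigma^{-2}+n_i\gamma^2$ and $\lambda_0=\sigma^{-2}/q$, so $Q\succeq\lambda_0D$. Also

$$
n_i\gamma^2\rho_i=(1-\sigma^{-2}/q_i)(1-e^{-q_i/8})\le1-\lambda.
$$

By (2.2), the expected distance after one iteration is at most

$$
\Big(1-\frac1N\Big)d(x,x')+\frac1N\sum_in_i\gamma^2\rho_i\sum_{j\sim i}|x_j-x'_j|\le\Big(1-\frac\lambda N\Big)d(x,x').\qquad\square
$$

### 3.3. Two Examples

Consider a square image with periodic boundary and side at least $5$. Let $H$ average over $3\times3$ blocks, use the four-neighbor prior with $\gamma=1$, and take $\sigma=0.1$. Then $q=136/9$. The off-diagonal entries of $Q$ are nonnegative, so the interaction is repulsive, and in each row they add up to $764/9$, about $5.6$ times the diagonal entry. At the uniform mid-grey image with mid-grey data, each conditional variance is about $0.05$. The absolute influences on a conditional mean then add up to more than $4$, whereas Dobrushin's condition requires a total below $1$.

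By Fourier analysis, each eigenvalue of $Q$ has the form $100u^2v^2+3(2-u-v)$ with $u,v\in[-\frac13,1]$. Since $u+v\le1+uv$, each is at least $3-9/400$. We may take $\lambda_0=0.197$, which gives $\lambda>0.318$ and $\kappa>0.48$. Theorem 4.1 below bounds the total variation convergence time by $2.1N\ln N+O(N)$. The entropy bound quoted in Section 1 has coefficient about $5.1$.

The second example shows that the constant $1/8$ in (1.1) is optimal for one-step contraction. Let $Q$ be $\gamma^2$ times the Laplacian of an $n$-regular graph and let $b=0$, so that $q=n\gamma^2$. Compare the constant images $\frac12$ and $\frac12+\eta$. As $\eta\to0$, their means after one iteration differ in each coordinate by $(1-r/N)\eta+o(\eta)$. Here $r$ is one minus $q$ times the variance of $N(\frac12,1/q)$ restricted to $[0,1]$:

$$
r=\frac{e^{-q/8}}{\int_{-1/2}^{1/2}e^{-qv^2/2}\,dv}\sim\sqrt{\frac q{2\pi}}\;e^{-q/8}\qquad(q\to\infty).
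$$

So (2.3) cannot hold with $\kappa>2r$ for any norm or coupling.

## 4. Results for Total Variation Distance

Let $TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and let $t_{\rm mix}(x,\epsilon)$ be the first $T$ with $TV(P^T(x,\cdot),\pi)\le\epsilon$. On a continuous state space, a Wasserstein bound does not by itself control this distance. The following theorem shows that here the rate $\kappa$ carries over.

**Theorem 4.1.** *For the random scan Gibbs sampler for (3.1), every initial state $x$ and every $T\ge N$,*

$$
TV(P^T(x,\cdot),\pi)\le Ne^{-T/N}+\Lambda\left(\frac{2N}{\kappa(1-\kappa)}\right)^{1/2}e^{-\kappa T/(2N)}. \tag{4.1}
$$

*For $\epsilon\in(0,1)$,*

$$
(N-1)\ln\big((1-\epsilon)N\big)\le t_{\rm mix}(x,\epsilon)\le\left\lceil\frac N\kappa\ln\frac{8\Lambda^2N}{\kappa(1-\kappa)\epsilon^2}\right\rceil. \tag{4.2}
$$

The idea is to follow an infinitesimal perturbation of the chain, and to remove it from each pixel at that pixel's last update by means of (3.2). Removing it amounts to taking $\tau=0$ in Lemma 2.1, so the contraction is preserved.

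Fix $T\ge N$, an initial state, and a polynomial $f$ with $|f|\le1$ on $[0,1]^N$. Such polynomials suffice to compute total variation distance. Put $F=f(X_T)$ and $a=1-1/N$. Define

$$
U_t=\{I_{t+1},\dots,I_T\},\qquad k_t=|U_t|,\qquad\chi_t=\mathbf 1_{\{I_t\notin U_t\}}.
$$

Thus $\chi_t=k_{t-1}-k_t$ indicates that iteration $t$ is the last update of its pixel. We use three $\sigma$-fields:

- $\mathcal F_t$ is generated by $(I_r,\xi_r)_{r\le t}$;
- $\mathcal K$ is generated by $k_0,\dots,k_T$;
- $\mathcal G_t$ is generated by $\mathcal F_t$, $\mathcal K$ and $U_0$.

The set $U_t$ is $\mathcal G_t$-measurable.

With all $(I_r,\xi_r)$ fixed, $F$ is a continuously differentiable function of $X_t$. Denote its gradient by $\nabla_t$. Let $\tau_t\in[0,\rho_{I_t}]$ be the derivative $\partial_h\Phi_{I_t}$ at the arguments in (2.1). By the chain rule, $\nabla_{t-1}\cdot\delta=\nabla_t\cdot A_t\delta$, where $A_t$ replaces coordinate $I_t$ of $\delta$ by $\tau_t(J\delta)_{I_t}$. For fixed $T$ and $f$ these derivatives are bounded, so we may differentiate under expectations.

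The proof uses two lemmas. Part (b) of the second is needed only in Section 5.

**Lemma 4.2.** *Given $\mathcal G_{t-1}$, the site $I_t$ is uniform on $U_{t-1}$. For $1\le t\le T-N$,*

$$
\mathbf E[\chi_t/k_{t-1}]\le20\,a^{T-t}/N.
$$

**Proof of Lemma 4.2:** Exchange two elements of $U_{t-1}$ wherever they occur in $I_t,\dots,I_T$. This preserves probabilities and leaves $I_1,\dots,I_{t-1}$, $U_0$ and every $k_r$ unchanged. The first claim follows.

Next, $\Pr(\chi_t=1)=a^{T-t}$. Given $I_t$ and $\chi_t=1$, the later sites are independent and uniform on the other $N-1$ pixels. Then $k_t$ is a sum of pairwise negatively correlated indicators, with mean $m\ge(N-1)(1-e^{-1})\ge0.3N$ and variance at most $m$. By Chebyshev's inequality, $k_t\le m/2$ has conditional probability at most $4/m$. The conditional mean of $1/k_{t-1}=1/(k_t+1)$ is therefore at most $6/m\le20/N$. $\square$

**Lemma 4.3.** *(a) For every $v\in\mathbf R^N$,*

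$$
\Big(\mathbf E\big[\mathbf 1_{\{k_0=N\}}\nabla_0\cdot v\big]\Big)^2\le\frac{5\Lambda}{2\kappa(1-\kappa)}\,e^{-\kappa T/N}\|v\|^2.
$$

*(b) Let $\zeta_t$ be bounded and $\mathcal F_t$-measurable, with $\zeta_t=0$ for $t>T-N$. Then*

$$
\Big(\mathbf E\sum_{t=1}^T(1-\chi_t)\,\zeta_t\,\nabla_t(I_t)\Big)^2\le\frac{3\Lambda^3}{\kappa^2}\sum_{t=1}^Te^{-\kappa(T-t)/(2N)}\,\mathbf E\zeta_t^2.
$$

**Proof of Lemma 4.3:** We treat both parts together. In (a) set $\zeta_t=0$ and $\alpha=\kappa$. In (b) set $v=0$ and $\alpha=\kappa/2$.

Let $L=\Lambda/8\ge1$. Since $\|J\|_{\rm op}\le\|Q\|_{\rm op}$ and $1/\rho_i\ge8$, every eigenvalue $\beta$ of $R^{-1/2}JR^{-1/2}$ satisfies $|\beta|\le L$. Also $\beta<1$, so $\beta^2\le L(2-\beta)$. Consequently

$$
\sum_i\rho_i(J\delta)_i^2\le L\|\delta\|^2\qquad\text{for all }\delta. \tag{4.3}
$$

*Integration by parts.* Let $\delta_0=\mathbf 1_{\{k_0=N\}}v$. Obtain $\delta_t$ from $\delta_{t-1}$ by setting

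$$
\delta_t(I_t)=(1-\chi_t)(\tau_th_t+\zeta_t),\qquad h_t=(J\delta_{t-1})_{I_t}.
$$

The vector $\delta_t$ is $\mathcal G_t$-measurable and vanishes outside $U_t$. In particular, $\delta_T=0$. By the chain rule,

$$
\nabla_t\cdot\delta_t-\nabla_{t-1}\cdot\delta_{t-1}=\big((1-\chi_t)\zeta_t-\chi_t\tau_th_t\big)\nabla_t(I_t).
$$

Summing over $t$ gives

$$
\nabla_0\cdot\delta_0+\sum_t(1-\chi_t)\zeta_t\nabla_t(I_t)=\sum_t\chi_th_t\tau_t\nabla_t(I_t). \tag{4.4}
$$

Let $Z_t=X_t(I_t)$, and let $\bar z_t$ be the mean of the full conditional from which it is drawn. Condition on all the sites and on all $\xi_r$ with $r\ne t$. Then $\chi_t$, $h_t$ and $X_{t-1}$ are fixed, and $F$ is a function of $Z_t$ with derivative $\nabla_t(I_t)$. By (3.2), the expectation of (4.4) equals $\mathbf E[FS]$, where

$$
S=\sum_t\chi_th_t(Z_t-\bar z_t).
$$

As $|F|\le1$, it suffices to bound $\mathbf ES^2$.

Given all the sites, the terms of $S$ are martingale differences. Write $V_t=\|\delta_t\|^2$. Lemma 3.2, Lemma 4.2 and (4.3) give

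$$
\mathbf ES^2\le\sum_t\mathbf E[\chi_t\rho_{I_t}h_t^2]\le L\sum_{t=1}^T\mathbf E\left[\frac{\chi_tV_{t-1}}{k_{t-1}}\right]. \tag{4.5}
$$

*Contraction.* Write $\rho=\rho_{I_t}$ and $u=\delta_t(I_t)=\tau h_t+\zeta$, where $\tau=(1-\chi_t)\tau_t\in[0,\rho]$ and $|\zeta|\le|\zeta_t|$. Then

$$
\begin{aligned}
2u\Big(\frac u\rho-h_t\Big)
&=2\tau h_t^2\Big(\frac\tau\rho-1\Big)+2\zeta h_t\Big(\frac{2\tau}\rho-1\Big)+\frac{2\zeta^2}\rho\\
&\le2|\zeta_th_t|+\frac{2\zeta_t^2}\rho\\
&\le\frac\kappa{2L}\rho h_t^2+\frac{32L^2}\kappa\zeta_t^2,
\end{aligned}
$$

where the last step uses $1/\rho\le8L$. Insert this in (2.4) and average over $I_t\in U_{t-1}$. Since $\delta_{t-1}$ vanishes outside $U_{t-1}$, (2.5) and (4.3) yield

$$
\mathbf E[V_t\mid\mathcal G_{t-1}]\le\Big(1-\frac\kappa{2k_{t-1}}\Big)V_{t-1}+\frac{32L^2}\kappa\mathbf E[\zeta_t^2\mid\mathcal G_{t-1}]. \tag{4.6}
$$

If $\zeta_t$ is identically zero, the first term of (2.4) is nonpositive, and we have instead

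$$
\mathbf E[V_t\mid\mathcal G_{t-1}]\le\Big(1-\frac\kappa{k_{t-1}}\Big)V_{t-1}. \tag{4.7}
$$

Let $\theta=1-\alpha/N$, and define the $\mathcal F_t$-measurable variables

$$
\widetilde V_t=\theta^t\|v\|^2+\frac{32L^2}\kappa\sum_{r\le t}\theta^{t-r}\zeta_r^2.
$$

Induction on $t$, using (4.7) in case (a) and (4.6) in case (b), shows that $\mathbf E[V_t\mid\mathcal K]\le\mathbf E[\widetilde V_t\mid\mathcal K]$. Clearly $\widetilde V_t\le\theta^{-(T-t)}\widetilde V_T$.

*Summation.* The ratio $\chi_t/k_{t-1}$ is $\mathcal K$-measurable. It is also independent of $\mathcal F_{t-1}$, being a function of $I_t,\dots,I_T$. By Lemma 4.2,

$$
\sum_{t\le T-N}\mathbf E\left[\frac{\chi_tV_{t-1}}{k_{t-1}}\right]\le\frac{20}N\sum_{j\ge0}\frac{a^j}{\theta^{j+1}}\,\mathbf E\widetilde V_T=\frac{20}{1-\alpha}\,\mathbf E\widetilde V_T.
$$

For $t>T-N$, inequality (4.7) applies and telescopes. Since $\theta^{-N}\le a^{-N}\le4$,

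$$
\sum_{t>T-N}\mathbf E\left[\frac{V_{t-1}}{k_{t-1}}\right]\le\frac{\mathbf EV_{T-N}}\kappa\le\frac4\kappa\,\mathbf E\widetilde V_T.
$$

Hence

$$
\mathbf ES^2\le L\Big(\frac{20}{1-\alpha}+\frac4\kappa\Big)\mathbf E\widetilde V_T.
$$

The bracket is at most $20/(\kappa(1-\kappa))$ in case (a), and at most $44/\kappa$ in case (b). Both claims follow, because $20L=5\Lambda/2$ and $44\cdot32L^3\le3\Lambda^3$. $\square$

**Proof of Theorem 4.1:** Let $x,x'\in[0,1]^N$ and $v=x-x'$. By (3.4), $\|v\|^2\le2\Lambda N$. Lemma 4.3(a) bounds the derivative of $\mathbf E[F\mathbf 1_{\{k_0=N\}}]$ as the initial state moves along the segment from $x'$ to $x$. Also $\Pr(k_0<N)\le Na^T$. Therefore

$$
|P^Tf(x)-P^Tf(x')|\le2Na^T+\Lambda\left(\frac{5N}{\kappa(1-\kappa)}\right)^{1/2}e^{-\kappa T/(2N)}.
$$

Integrate $x'$ against $\pi$, take the supremum over $f$ and divide by two. This proves (4.1). At the upper bound in (4.2), each term of (4.1) is at most $\epsilon/2$.

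For the lower bound, note that the event that some coordinate equals its initial value has probability zero under $\pi$. The number of pixels not updated by time $T$ has mean $Na^T$ and variance at most $Na^T$. By Chebyshev's inequality,

$$
TV(P^T(x,\cdot),\pi)\ge1-\frac1{Na^T}.
$$

The lower bound in (4.2) follows, since $-\ln a\le1/(N-1)$. $\square$

## 5. Application to the Cutoff Phenomenon

A sequence of chains, with given initial states, has a *cutoff* if $t_{\rm mix}(x,\epsilon)/t_{\rm mix}(x,1-\epsilon)\to1$ for every $\epsilon\in(0,\frac12)$. For (3.1), put

$$
K=\max_i\Big(|b_i|+\sum_j|Q_{ij}|\Big).
$$

The logarithm of each full conditional density varies by at most $K$ on $[0,1]$. Each of these densities is therefore at least $e^{-K}$.

**Theorem 5.1.** *For the random scan Gibbs sampler for (3.1), every initial state $x$ and every $\epsilon\in(0,\frac12)$,*

$$
t_{\rm mix}(x,\epsilon)-t_{\rm mix}(x,1-\epsilon)\le\left\lceil\frac{2N}\kappa\left(K+\ln\frac{28\Lambda^3}{\kappa^2\epsilon^3}\right)\right\rceil. \tag{5.1}
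$$

*If the absolute row sums of $Q$ stay bounded as $N\to\infty$, the right side is $O(N(1+\max_i|b_i|))$ for fixed $\epsilon$. If in addition $\max_i|b_i|=o(\log N)$, there is a cutoff from every sequence of initial states.*

Since (5.1) is uniform in $x$, it also holds for the worst-case convergence time. The proof uses the following lemma, which says that the state $s$ iterations in the past has little effect on any bounded function of the present state.

**Lemma 5.2.** *In the notation of Section 4, for $N\le s\le T$,*

$$
\operatorname{Var}\big(P^sf(X_{T-s})\big)\le28\,e^K\Lambda^3\kappa^{-2}e^{-\kappa s/(2N)}. \tag{5.2}
$$

**Proof of lemma:** Let $t_0=T-s$, $g_t=P^{T-t}f$ and $p_t=a^{T-t}$. For $t\le t_0$ we have $p_t\le e^{-1}$, so $(1-p_t)^{-2}\le3$. The sequence $g_t(X_t)$ is a martingale, and a conditional mean minimizes mean squared error. Hence

$$
\begin{aligned}
\operatorname{Var}g_{t_0}(X_{t_0})&=\sum_{t\le t_0}\mathbf E\big(g_t(X_t)-g_{t-1}(X_{t-1})\big)^2\\
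&\le\sum_{t\le t_0}\mathbf E\big(g_t(X_t)-g_t(X_{t-1})\big)^2.
\end{aligned}
$$

For $t\le t_0$, write $\mathbf E_{t,z}$ for expectation when the chain is restarted from $z$ at time $t$, and define

$$
g_{t,i}(z)=\mathbf E_{t,z}[F\mid i\in U_t],\qquad c_{t,i}(z)=\mathbf E_{t,z}\big[F(\mathbf 1_{\{i\notin U_t\}}-p_t)\big].
$$

Since $\Pr(i\notin U_t)=p_t$, we have $g_t=g_{t,i}+c_{t,i}/(1-p_t)$ for every $i$. Taking $i=I_t$ gives

$$
\operatorname{Var}g_{t_0}(X_{t_0})\le3\Sigma_1+9\Sigma_2+9\Sigma_3, \tag{5.3}
$$

where

$$
\Sigma_1=\sum_{t\le t_0}\mathbf E\big(g_{t,I_t}(X_t)-g_{t,I_t}(X_{t-1})\big)^2,
$$

$$
\Sigma_2=\sum_{t\le t_0}\mathbf E\,c_{t,I_t}(X_{t-1})^2,\qquad\Sigma_3=\sum_{t\le t_0}\mathbf E\,c_{t,I_t}(X_t)^2.
$$

*The first sum.* For $t\le t_0$, let $\zeta_t$ be the value of $\partial_ig_{t,i}$ at $X_t$, with $i=I_t$. Let $\zeta_t=0$ for $t>t_0$, and put $E=\sum_t\mathbf E\zeta_t^2$.

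The states $X_{t-1}$ and $X_t$ differ only in coordinate $i=I_t$. By the Cauchy–Schwarz inequality, the squared difference in $\Sigma_1$ is at most the integral of $(\partial_ig_{t,i})^2$ as that coordinate ranges over $[0,1]$. The full conditional density is at least $e^{-K}$, so this integral is at most $e^K\mathbf E[\zeta_t^2\mid\mathcal F_{t-1},I_t]$. Thus $\Sigma_1\le e^KE$.

Differentiation under the expectation gives

$$
\mathbf E[(1-\chi_t)\nabla_t(I_t)\mid\mathcal F_t]=(1-p_t)\zeta_t\qquad(t\le t_0).
$$

Lemma 4.3(b) therefore yields

$$
\frac{E^2}3\le\Big(\sum_{t\le t_0}(1-p_t)\mathbf E\zeta_t^2\Big)^2\le\frac{3\Lambda^3}{\kappa^2}e^{-\kappa s/(2N)}E.
$$

Hence $\Sigma_1\le9e^K\Lambda^3\kappa^{-2}e^{-\kappa s/(2N)}$.

*The second sum.* The indicators $\mathbf 1_{\{i\notin U_t\}}$ have common variance $p_t-p_t^2$ and common covariance $(1-2/N)^{T-t}-p_t^2\le0$. All eigenvalues of their covariance matrix are therefore at most $p_t$. For any $z$,

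$$
\begin{aligned}
\sum_ic_{t,i}(z)^2&=\mathbf E_{t,z}\Big[F\sum_ic_{t,i}(z)(\mathbf 1_{\{i\notin U_t\}}-p_t)\Big]\\
&\le\Big(p_t\sum_ic_{t,i}(z)^2\Big)^{1/2}.
\end{aligned}
$$

So $\sum_ic_{t,i}(z)^2\le p_t$. As $I_t$ is uniform and independent of $X_{t-1}$, we get $\Sigma_2\le N^{-1}\sum_{t\le t_0}p_t\le a^s$.

*The third sum.* Put $c_t=c_{t,I_t}(X_t)=\mathbf E[F(\chi_t-p_t)\mid\mathcal F_t]$ for $t\le t_0$, and $c_t=0$ otherwise. With $Y=\sum_tc_t(\chi_t-p_t)$, we have

$$
\Sigma_3=\mathbf E[FY]\le(\mathbf EY^2)^{1/2}.
$$

Let $w_r(i)=c_t$, where $t$ is the latest time not exceeding $r$ with $I_t=i$. Let $w_r(i)=0$ if there is no such time. Define

$$
Y_r=p_r\sum_iw_r(i)-\sum_{t\le r}p_tc_t.
$$

Then $Y_0=0$ and $Y_T=Y$. Using $p_{r-1}=ap_r$, we find

$$
Y_r-Y_{r-1}=p_r\Big(\frac1N\sum_iw_{r-1}(i)-w_{r-1}(I_r)\Big),
$$

which is a martingale difference. Given $\mathcal F_t$, site $I_t$ is not selected at times $t+1,\dots,r-1$ with probability $a^{r-1-t}$. Hence

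$$
\begin{aligned}
\mathbf EY^2&\le\sum_{r=1}^T\frac{p_r^2}N\sum_{t<r}a^{r-1-t}\,\mathbf Ec_t^2\\
&=\sum_{t\le t_0}a^{T-t-1}\,\mathbf Ec_t^2\cdot\frac1N\sum_{r=t+1}^Ta^{T-r}\\
&\le a^{s-1}\Sigma_3.
\end{aligned}
$$

So $\Sigma_3\le a^{s-1}\le2a^s$.

Substitute the three bounds in (5.3). Since $a^s\le e^{-\kappa s/(2N)}$ and $\Lambda\ge8$, we obtain (5.2). $\square$

**Proof of theorem:** Let $s$ be the right side of (5.1). Then $s\ge N$, and the right side of (5.2) is at most $\epsilon^3$. Let $t_0=t_{\rm mix}(x,1-\epsilon)$, $\mu=P^{t_0}(x,\cdot)$ and $g=P^sf$. Lemma 5.2 with $T=t_0+s$ gives $\operatorname{Var}_\mu g\le\epsilon^3$. Letting $T\to\infty$ in the same lemma, and using Theorem 4.1, gives $\operatorname{Var}_\pi g\le\epsilon^3$.

We now follow Pedrotti and Salez (2026). The measure $\mu\wedge\pi$ has mass at least $\epsilon$. Its normalization $\omega$ thus has density at most $1/\epsilon$ with respect to both $\mu$ and $\pi$. By the Cauchy–Schwarz inequality,

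$$
|\omega(g)-\mu(g)|\le(\operatorname{Var}_\mu g/\epsilon)^{1/2}\le\epsilon,
$$

and likewise $|\omega(g)-\pi(g)|\le\epsilon$. Hence $|P^{t_0+s}f(x)-\pi(f)|\le2\epsilon$ for every admissible $f$. This means that $TV(P^{t_0+s}(x,\cdot),\pi)\le\epsilon$, which proves (5.1).

If the absolute row sums of $Q$ are at most $K_0$, then $\Lambda\le K_0+8$, $\kappa\ge e^{-K_0/8}$ and $K\le K_0+\max_i|b_i|$. This gives the stated order of the window. By (4.2), $t_{\rm mix}(x,1-\epsilon)\ge(N-1)\ln(\epsilon N)$. The window is of smaller order when $\max_i|b_i|=o(\log N)$. $\square$

For image restoration, suppose that $\sigma$ is fixed and that the absolute row and column sums of $H$ and $\Gamma$ are bounded. This includes every fixed summable blur kernel combined with a Gaussian difference prior of any fixed order. Bounded data then give a cutoff with a window of $O(N)$ iterations. If $O(N)$ observations are generated by the model, then $\max_i|y_i|=O(\sqrt{\log N})$ with probability tending to one. On that event there is a cutoff with a window of $O(N\sqrt{\log N})$ iterations.

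We have not determined the exact location of the cutoff. In these cases Theorem 4.1 places it, to leading order, between $N\ln N$ and $\frac{1+\lambda}{2\lambda}N\ln N$.
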